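\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bias}[1]{\langle #1\rangle}
\newcommand{\dfn}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Interactive Coding for Markovian Protocols\\ with a Bounded Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simulation of binary first-order Markovian protocols over binary symmetric channels with crossover probability $0<\eps<\frac12$, when the parties may exchange only $r$ messages, however long the protocol is. The error probability must vanish for the worst-case protocol as its length grows. Without a limit on $r$ the Shannon capacity $1-h(\eps)$ is known to be achievable, and known techniques lose a fraction $O(\log r/r)$ of it when run with $r$ messages. We prove that the smallest possible loss is a fraction $\Theta(\log\log r/r)$, with constants that do not depend on $\eps$. In particular, no bounded number of messages achieves the Shannon capacity. Our scheme is deterministic and has a predetermined schedule, while the converse holds even with noiseless feedback and adaptive message lengths. We also show that the elementary rate $\frac23(1-h(\eps))$ is optimal for two messages.
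\end{abstract}

\section{Introduction}
Consider a conversation in which Alice and Bob take turns sending single bits, each bit being a private function of the earlier ones. Its \emph{clean transcript} is
\[
X_1,X_2,\ldots,X_{2n},
\]
where Alice owns the odd positions and Bob owns the even ones. Now let the parties be connected only by two independent binary symmetric channels (BSCs) with crossover probability $0<\eps<\frac12$. Both wish to learn the clean transcript with few channel uses. They need not imitate the conversation bit by bit, and they have good reason not to if each reversal of the link incurs a delay.

Schulman \cite{schulman} proved that any protocol can be simulated at a positive rate. The behavior of this rate as $\eps\to0$ was studied by Kol and Raz \cite{kolraz} and by Haeupler \cite{haeupler}. Ben-Yishai, Shayevitz and Kim \cite{bsk17} introduced \emph{Markovian} protocols, in which each bit depends only on the preceding one, and gave two schemes for them. One uses two messages and has rate $\frac23(1-h(\eps))$, where $h$ is the binary entropy function. The other is better for small $\eps$ but uses $\Theta(n)$ messages. The same authors later achieved the Shannon capacity $1-h(\eps)$ \cite{bsk18}, and together with Oshman extended this to all two-state protocols \cite{bkos}. These schemes use up to $\Theta(\sqrt n)$ messages.

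In this work we ask what happens between the extremes: which rates are achievable with $r$ messages? To our knowledge this question has not been considered. A first answer is implicit in \cite{bsk18,bkos}. There the protocol is cut into blocks of length $m$, the last bit of each block is computed with $O(\log m)$ bits, and the blocks are then run side by side. Taking $m=\Theta(r)$ loses a fraction $O(\log r/r)$ of the Shannon capacity. These works do not rule out that a fixed number of messages loses nothing.

The value of additional messages has been studied for pointer chasing over large alphabets \cite{nw}, and for computing many independent copies of a fixed function \cite{maishwar,bs}. For example, the $r$-message information complexity of AND exceeds its limit by $\Theta(1/r^2)$ \cite{bgpw}. Those results do not settle our question, which concerns a single long chain over a binary alphabet.

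\subsection{Markovian Protocols with Few Messages}
A (binary, first-order) Markovian protocol is given by
\[
X_0=0,\qquad X_i=f_i(X_{i-1}),\quad 1\le i\le 2n,
\]
where $f_i:\{0,1\}\to\{0,1\}$ is known only to the owner of position $i$. We call $\xi_i\dfn f_i(0)$ the \emph{offset}. In the terminology of \cite{bsk17}, position $i$ is either \emph{linear}, $f_i(y)=y+\xi_i$, or \emph{stuck}, $f_i(y)=\xi_i$. Bits are added modulo $2$ and logarithms are to base $2$.

An \emph{$r$-message scheme} divides $\tilde n$ channel uses in advance into $r$ consecutive, possibly empty, intervals. Alice transmits in the odd-numbered intervals and Bob in the others. Private randomness is allowed. The rate is $2n/\tilde n$. The error probability $P_e$ is the probability that at least one party outputs a wrong transcript, maximized over all Markovian protocols. We denote by $C_r(\eps)$ the supremum of the rates attainable with $P_e\to0$ as $n\to\infty$, with $r$ fixed.

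\subsection{Main Result}
\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for all $r\ge4$ and $0<\eps<\frac12$,
\[
1-c_1\frac{\log\log r}{r}\;\le\;\frac{C_r(\eps)}{1-h(\eps)}\;\le\;1-c_2\frac{\log\log r}{r}.
\]
In addition, $C_2(\eps)=\frac23(1-h(\eps))$.
\end{theorem}

The lower bounds are achieved by deterministic schemes. The upper bounds remain valid if both parties observe all channel outputs and the end of each message is determined by these outputs, the total length $\tilde n$ being fixed. The converse applies along any subsequence of lengths, so we also obtain the following.

\begin{corollary}
Let $0<\eps<\frac12$. Schemes with $r(n)$ messages achieve every rate below $1-h(\eps)$ for Markovian protocols if and only if $r(n)\to\infty$.
\end{corollary}

Informally, the double logarithm arises as follows. With $r$ messages, the parties must jump ahead in the transcript about once every $r$ positions. To do so they need to decide whose stuck position came last, though not exactly where it is. This is a comparison of two $(\log r)$-bit numbers, which costs $\Theta(\log\log r)$ bits \cite{frpu,viola,bw}. Most of our work goes into showing that no scheme avoids this cost, although a scheme may choose where to jump and may gather its knowledge gradually. We do not determine the best constants $c_1,c_2$.

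Section~\ref{sec:schemes} describes the schemes. Section~\ref{sec:analysis} analyzes the second one and proves the lower bound of Theorem~\ref{thm:main}. Section~\ref{sec:converse} proves the upper bounds.

\section{Coding Schemes}\label{sec:schemes}
We describe the schemes over noiseless links. Their messages have predetermined lengths, and the number of messages does not grow with $n$. Protecting each message by a capacity-achieving code therefore multiplies the rate by $1-h(\eps)-o(1)$ and adds $o(1)$ to $P_e$.

\subsection{Scheme \#1}
This is the first scheme of \cite{bsk17}. Alice describes her functions in $2n$ bits. Bob computes the transcript and returns his $n$ bits. Hence $C_2(\eps)\ge\frac23(1-h(\eps))$.

\subsection{Scheme \#2}
Fix $k\ge2$ and let $m=2^k-1$. A \emph{pair} is an odd position together with its successor. Cut the protocol into $M=\lceil (n+1)/m\rceil$ blocks of $m$ pairs, padding it with stuck positions. Within a block, number the pairs backwards by their \emph{depth} $0,\ldots,m-1$.

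Let $d^A$ be the smallest depth at which Alice is stuck, with $d^A=m$ if there is none. Define $d^B$ in the same way, and regard both as $k$-digit binary numbers. The block is \emph{linear} if $d^A=d^B=m$. Otherwise put $d=\min(d^A,d^B)$, call the owner of the block's last stuck position the \emph{leader}, and call the other party the \emph{follower}.

The first phase consists of the following steps, performed in all blocks in parallel.
\begin{enumerate}
\item The parties find the first digit in which $d^A$ and $d^B$ differ, or learn that $d^A=d^B$ (see Subsection~\ref{sec:compare}). Both now know whether the block is linear, and if it is not, who leads.
\item Each party announces the location of the leading $1$ in its number and the next two digits, or that its number is zero.

In a nonlinear block, both now know a prefix of $d$. If this prefix is all of $d$, set $g=d$ and $w=0$. Otherwise let $[g,g+w)$ be the set of numbers with this prefix. The prefix then contains three significant digits and the first differing digit, so $w\le g/4$ and the follower's number is at least $g+w$.

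Call the depths $[g+w,m)$ the \emph{head}, the depths $[g,g+w)$ the \emph{window}, and the depths $[0,g)$ the \emph{tail}. The tail has no stuck positions. If $w>0$, the last stuck position lies in the window.
\item In a linear block, each party sends the sum of its offsets. In a nonlinear block, the follower sends the sum of its offsets after the window if $w>0$, and after the last stuck position if $w=0$. The leader sends a dummy bit.
\end{enumerate}

The second phase is made of \emph{exchanges}, each consisting of a bit from Alice followed by a bit from Bob. Every block has a \emph{job}, which is an ordered list of exchanges. The job of a linear block is to exchange all its offsets.

For a nonlinear block, call the closest earlier nonlinear block its \emph{predecessor}, and let $w^-$ be the window length there. If there is no predecessor, then $w^-=0$ and step (b) is a dummy exchange. The job is as follows.
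\begin{enumerate}
\item[(a)] ($w^-$ exchanges.) The predecessor's follower sends its offsets in the predecessor's window. The other party sends its first $w^-$ offsets in the predecessor's tail.
\item[(b)] (One exchange.) The predecessor's leader sends the last transcript bit of the predecessor. The other party sends a dummy bit.
\item[(c)] ($m-g-w$ exchanges.) The parties run the protocol on the head.
\item[(d)] ($g-w$ exchanges.) Each party sends its offsets in the tail, except for the first $w$.
\item[(e)] ($w$ exchanges.) The leader sends its transcript bits in the window. The follower sends its first $w$ offsets in the tail.
\end{enumerate}

The tail offsets in (a) and (e) keep both directions of the link busy, which is what permits a predetermined schedule. Subsection~\ref{sec:schedule} packs all the jobs into $4m$ messages.

\section{Analysis of Scheme \#2}\label{sec:analysis}

\subsection{Comparison of the Stuck Positions}\label{sec:compare}
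We use a result of Feige, Raghavan, Peleg and Upfal \cite{frpu}, in the form given in \cite{bbcr}. There is a public-coin protocol with $O(\log(k/\eta))$ bits of communication which, given two distinct $k$-bit strings, outputs the first index at which they differ with probability at least $1-\eta$.

\begin{lemma}\label{lem:compare}
With public coins, step 1 can be performed in all blocks using $O(\log k)$ messages of predetermined lengths and $O(M\log k)$ bits in total. For fixed $k$, the worst-case probability of any error vanishes as $M\to\infty$.
\end{lemma}
\begin{proof}
Append $0$ to $d^A$ and $1$ to $d^B$, so that the strings differ. Run the cited protocol with $\eta=1/k$ in all blocks in parallel, with independent coins, inserting dummy bits so that the speakers alternate. By Hoeffding's inequality, with probability $1-o(1)$ at most $2M/k$ outputs are wrong. Assume that this is so.

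In a block with output $i$, Alice writes down her first $i$ digits, and Bob writes down his first $i$ digits with the last one flipped. Both pad with zeros to length $k+1$. The two words agree exactly when $i$ is correct. The parties thus hold two sequences of $M$ words at Hamming distance at most $2M/k$.

A Hamming ball of radius $4M/k$ contains at most $2^M2^{4M(k+1)/k}\le2^{9M}$ sequences. A greedy coloring with $2^{9M}$ colors therefore distinguishes any two sequences within that distance. Alice sends the color of her sequence. Bob recovers the sequence and marks the wrong blocks using $M$ bits. In those blocks the parties exchange their numbers in full, which takes at most $2M$ bits each.
\end{proof}

\subsection{Scheduling of the Jobs}\label{sec:schedule}
\begin{lemma}\label{lem:schedule}
If the first phase succeeds, then the jobs can be executed in $4m$ messages of $\lceil M(m+1)/(2m)\rceil$ bits each, after which both parties know the transcript.
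\end{lemma}
\begin{proof}
A job has length $m$ or $m+1+w^--w$. Since $w,w^-\le m/4$, this lies between $3m/4+1$ and $2m$ in the second case. The differences $w^--w$ telescope, so the total length is at most $M(m+1)$.

We use a variant of McNaughton's wrap-around rule \cite{mcnaughton}. Concatenate the jobs, and give entry number $e=0,1,\ldots$ of the resulting list the \emph{slot}
\[
m\cdot(e\bmod 2)+(\lfloor e/2\rfloor\bmod m).
\]
This is a bijection from the residues modulo $2m$ to $\{0,\ldots,2m-1\}$. Hence each job receives distinct slots, at least $m/4$ of them in each half of the range, and each slot is used at most $\lceil M(m+1)/(2m)\rceil$ times. Every job performs its exchanges in its slots, sorted in increasing order. A slot is realized by one message of Alice and one of Bob, padded to the stated length.

It remains to check that each bit is known to its sender in time. The last bit of a nonlinear block is the sum of the offsets from its last stuck position onwards. The predecessor's leader can thus compute the bit in (b) from (a) and step 3. Adding the sums of the intervening linear blocks gives both parties the bit that enters the current block, as needed for (c). (With no predecessor they start from $X_0=0$.) For (e), the leader needs the bit that enters the window, which is known after (c), and the follower's offsets in the window. These are sent in step (a) of the next nonlinear block, which exists because the padded last block has $w=0$. All steps (a) lie in the first half of the slots and all steps (e) in the second half, so the offsets arrive in time.

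At the end, both parties know the transcript in every head, the leader's bits in every window, and all offsets in the tails and the linear blocks. Both also know the follower's offsets in every window, where the follower is linear. This determines the transcript.
\end{proof}

\subsection{The Resulting Rate}
The public coins are removed in a standard way (compare \cite{bkors}). There are $16^n$ protocols, so by Newman's sampling argument \cite{newman} a seed of $O(\log n)$ common bits suffices, at the price of $1/n$ in error probability. To produce the seed, Alice sends $\lceil\sqrt n\,\rceil$ zeros. Bob extracts unbiased bits from the noise by von Neumann's method and returns each of them $\lceil\sqrt n\,\rceil$ times. This takes two messages and $o(n)$ channel uses, and fails with probability $o(1)$.

Altogether the scheme has $4m+O(\log k)$ messages, which carry
\[
2M(m+1)+O(M\log k)+o(n)=2n\Big(1+O\Big(\frac{\log k}{m}\Big)\Big)+o(n)
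\]
bits. For large $r$, take the largest $m=2^k-1\le r/5$. This proves the lower bound of Theorem~\ref{thm:main}. The finitely many remaining values of $r$ are covered by increasing $c_1$.

\section{Analysis of Arbitrary Schemes}\label{sec:converse}
The notation of Scheme \#2, including $k$ and $m$, is not carried over to this section.

\subsection{From Channel Uses to Information}
Let $U$ and $V$ be the lists of Alice's and Bob's functions, drawn at random. An \emph{$r$-message dialogue} is a finite-valued sequence $\Pi=(\Pi_1,\ldots,\Pi_r)$ with alternating senders, in which $\Pi_\tau$ is drawn from a law depending only on its sender's input and on $\Pi^{\tau-1}=(\Pi_1,\ldots,\Pi_{\tau-1})$. Each party then independently draws an estimate of the transcript from a law depending on its input and $\Pi$. In particular,
\begin{equation}\label{eq:rect}
\Pr(\Pi^\tau=\pi\mid U,V)=\alpha_\pi(U)\beta_\pi(V),
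\end{equation}
and a message changes only its sender's factor.

The channel outputs of an $r$-message scheme form such a dialogue, also with feedback and adaptive lengths. Private coins can be averaged out, because given $U$ and the past outputs, Alice's coins are independent of $V$ and of Bob's coins, and vice versa. By the chain rule, a channel use of Alice contributes at most $1-h(\eps)$ to $I(U;\Pi|V)$ and nothing to $I(V;\Pi|U)$. The same holds for Bob with the roles exchanged. Hence
\begin{equation}\label{eq:info}
I(U;\Pi|V)+I(V;\Pi|U)\le\tilde n\,(1-h(\eps)).
\end{equation}

This already settles $r=2$. Let $U$ be uniform, and let $V$ independently consist of stuck functions with uniform offsets. Fano's inequality gives $I(V;\Pi|U)\ge n-o(n)$. From $\Pi_1$ alone one can run Bob's side twice, with all his functions stuck at $0$ and with all stuck at $1$. With probability at least $1-2P_e$ this recovers all of Alice's functions except the first. So $I(U;\Pi|V)\ge I(U;\Pi_1)\ge2n-o(n)$, and \eqref{eq:info} gives $C_2(\eps)\le\frac23(1-h(\eps))$.

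\subsection{A Hard Distribution}
Let $r$ be large. Let $k$ be the largest integer for which $m=2\cdot5^k$ satisfies $m^{10}\le r$, and set
\[
p=m^{-2},\qquad J=\lceil 6r/m\rceil,\qquad \Lambda=2Jm.
\]
Then $k=\Theta(\log r)$ and $12r\le\Lambda\le14r$. A \emph{frame} is a random protocol with $\Lambda$ positions, divided into segments of $m$ positions:
\[
\text{corridor }1,\ \text{gate }1,\ \text{corridor }2,\ \text{gate }2,\ \ldots,\ \text{corridor }J,\ \text{gate }J.
\]
The offsets are i.i.d.\ uniform bits. Independently of them, the stuck positions are chosen as follows.

\emph{Corridors.} In corridor $1$ only the first position is stuck. In the other corridors each position is stuck independently with probability $p$. Let $K_j$ be the set of stuck positions in corridor $j$.

\emph{Gates.} Label the $5^k$ pairs of each gate, in order, by the strings of $\{0,\ldots,4\}^k$. Draw independent uniform \emph{levels} $L_0,L_1,L_2\in\{0,\ldots,k-1\}$. In gate $j$, Alice has one stuck position $s_j$ and Bob has one stuck position $t_j$. Their labels share the first $L_{j\bmod 3}$ digits, and apart from this all digits are independent and uniform. Let $\Gamma=(s_j,t_j)_{j\le J}$.

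A common prefix of random length is the known hard distribution for comparing two numbers \cite{viola,bw}. Intuitively, the gates make it expensive to jump ahead. They do not suffice alone, since both parties know that most of a gate is linear and could cross it quickly. The corridors prevent quick progress, while their stuck positions are too rare to offer a cheap jump.

\begin{theorem}\label{thm:frame}
There is an absolute constant $c>0$ such that the following holds for all large $r$. If an $r$-message dialogue recovers the transcript of a frame with average error probability at most $1/\Lambda$, then
\[
I(U;\Pi|V)+I(V;\Pi|U)\ge\Lambda-4+c\log k .
\]
\end{theorem}

Let us first deduce the upper bound of Theorem~\ref{thm:main}, using the direct sum argument of \cite{bbcr,br}. Concatenate $\lfloor2n/\Lambda\rfloor$ independent frames $(U_\ell,V_\ell)$, and fix the remaining functions. Each frame begins with a stuck position, so its transcript depends on its own inputs only. Put $R_\ell=(U_{<\ell},V_{>\ell})$. The chain rule, applied forwards for $U$ and backwards for $V$, and the independence of the frames give
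\[
I(U;\Pi|V)+I(V;\Pi|U)\ge\sum_\ell\big[I(U_\ell;\Pi|V_\ell,R_\ell)+I(V_\ell;\Pi|U_\ell,R_\ell)\big].
\]
Given $R_\ell$, the variables $U_{>\ell}$, $V_{<\ell}$ and $(U_\ell,V_\ell)$ are independent. The first two therefore act as private coins, and $\Pi$ is a dialogue for frame $\ell$. By Markov's inequality its error exceeds $1/\Lambda$ with probability at most $\Lambda P_e$ over $R_\ell$. Theorem~\ref{thm:frame} and \eqref{eq:info} now yield
\[
\tilde n(1-h(\eps))\ge\lfloor2n/\Lambda\rfloor(1-\Lambda P_e)(\Lambda-4+c\log k).
\]
Letting $n\to\infty$ proves the bound for large $r$. The remaining values follow by decreasing $c_2$, since $C_r(\eps)$ is nondecreasing in $r$.

We turn to Theorem~\ref{thm:frame}. Let $X$ be the transcript of the frame and let $S=(S^A,S^B)$ be the parties' sets of stuck positions. Let $D$ consist of the three levels and all the common prefixes. For fixed $S$, the offsets and $X$ determine each other. So $X$ is uniform and independent of $(S,D)$. Moreover, $U$ is a function of $(X,S^A)$ and $V$ is a function of $(X,S^B)$. Consequently
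\[
I(U;\Pi|V)=I(X;\Pi|V)+W_A,\qquad W_A\dfn I(S^A;\Pi|X,S^B).
\]
We have $H(X|V)\ge H(X|V,S)=\Lambda/2$, and $H(X|V,\Pi)\le2$ by Fano's inequality. Define $W_B$ symmetrically, and call $W=W_A+W_B$ the \emph{waste}. Then
\begin{equation}\label{eq:waste}
I(U;\Pi|V)+I(V;\Pi|U)\ge\Lambda-4+W .
\end{equation}
We bound $W$ in two stages. Lemmas~\ref{lem:gate} and~\ref{lem:corridor} show that under a regularity condition on the posterior, knowledge of the transcript advances slowly. Lemmas~\ref{lem:level} and~\ref{lem:regular} show that small waste implies this condition.

\subsection{Propagation of Knowledge}
Given $D$, the inputs $U$ and $V$ are independent (a device from \cite{bjks}). Fix a value of $(D,\Pi)$, and let $Q_\tau$ be the conditional law given $(D,\Pi^\tau)$. By \eqref{eq:rect}, $U$ and $V$ are independent under each $Q_\tau$, and a message leaves the law of its receiver's input unchanged.

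The labels in gate $j$ that extend the common prefix form five consecutive \emph{cells} $0,\ldots,4$, according to their next digit. Let $u_j$ and $v_j$ be the cells that contain $s_j$ and $t_j$. Let $G_j$ consist of $X$ and all $(s_{j'},t_{j'})$ with $j'\not\equiv j\pmod 3$.

Let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. For a variable $Y$ with prior law $P_Y$, put
\[
d_Q(Y|G)\dfn\E_Q\big\|Q(Y\in\cdot\mid G)-P_Y\big\| .
\]
This does not increase when $Y$ or $G$ is replaced by a function of it. Let $\delta>0$ be a sufficiently small absolute constant. We call $Q=Q_\tau$ \emph{regular} if
\begin{align}
d_Q(u_j,v_j\mid G_j)&\le\delta\quad\text{for all }j,\label{eq:R1}\\
Q(K_j\ne\emptyset)&\le\delta\quad\text{for all }j\ge2.\label{eq:R2}
\end{align}
We say that corridor $j\ge2$ is \emph{hidden} under $Q$ if
\begin{equation}\label{eq:R3}
d_Q(K_j\mid X,\Gamma)\le\delta p^2 .
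\end{equation}

For a bit $Y$ write $\bias{Y}=\E_Q(-1)^Y$, and let $\bias{Y\mid\mathcal E}$ be the conditional version. The symbols $\approx$ and $\lesssim$ allow an additive error $O(\delta)$, with absolute constants.

Let $Q$ be regular. By \eqref{eq:R1}, the six cell indices of three consecutive gates are within $3\delta$ of being uniform and independent of $X$. An event prescribing some of them thus has probability bounded below by a constant. Conditioning on it changes the law of $X$ by $O(\delta)$, and leaves the probability in \eqref{eq:R2} at $O(\delta)$. We use these facts repeatedly.

Let $Z_i=X_{i-1}+X_i$. For an interval $\cI$ of positions, let $A(\cI)$ and $B(\cI)$ be the sums of $Z_i$ over Alice's and Bob's positions in $\cI$. These are functions of $X$. Let $\tilde A(\cI)$ and $\tilde B(\cI)$ be the corresponding sums of offsets, which are functions of $U$ and of $V$ respectively. At a linear position $Z_i=\xi_i$. If $t'<t$ are consecutive stuck positions, then
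\begin{equation}\label{eq:stuck}
Z_t=\xi_{t'}+\xi_{t'+1}+\cdots+\xi_t .
\end{equation}

For $j\ge2$ we consider two kinds of \emph{$j$-intervals} $(i,i']$.
\begin{itemize}
\item \emph{Long:} $i$ is in cell $1$ of gate $j-1$, and $i'$ is in cell $2$ or $3$ of gate $j$.
\item \emph{Short:} $i$ is in cell $2$ of gate $j-1$, and $i'$ is in corridor $j$ or in cell $1$ of gate $j$.
\end{itemize}
Let $\kappa_j$ be the maximum of $|\bias{A(\cI)}|$ and $|\bias{B(\cI)}|$ over the long $j$-intervals. Define $\kappa_j'$ likewise for the short ones. The number $\kappa_j$ is our measure of what is publicly known near gate $j$.

\begin{lemma}\label{lem:gate}
Let $Q$ be regular and $j\ge3$. Then
\begin{enumerate}
\item[(i)] $|\bias{X_i}|\lesssim\kappa'_j$ for every $i$ in corridor $j$;
\item[(ii)] $\kappa'_j\lesssim\kappa_{j-1}$;
\item[(iii)] $\kappa_j\lesssim\kappa_{j-1}\kappa'_j$.
\end{enumerate}
In particular $\kappa_j\lesssim\kappa_{j-1}^2$, so $\kappa_j\ge\frac12$ implies $\kappa_{j-1}\ge\frac12$.
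\end{lemma}
\begin{proof}
Let $\cA_j=\{u_{j-1}=0,\ u_j=4\}$. On this event, if $K_j=\emptyset$, no $j$-interval $\cI$ contains a stuck position of Alice. Hence
\begin{equation}\label{eq:aside}
\bias{\tilde A(\cI)\mid\cA_j}\approx\bias{A(\cI)\mid\cA_j}\approx\bias{A(\cI)} .
\end{equation}
Now let an event $\cB$, a bit $\phi(V)$ and a $j$-interval $\cI(V)$ all be determined by $V$. Conditioning on $V$ and using its independence of $U$, we get
\begin{equation}\label{eq:key}
\big|\bias{\phi(V)+\tilde A(\cI(V))\mid\cA_j\cap\cB}\big|\lesssim\max_{\cI}|\bias{A(\cI)}| ,
\end{equation}
where the maximum is over the values of $\cI(V)$ on $\cB$. Both formulas also hold with $j-1$ in place of $j$.

Identities below that involve offsets are asserted for $K_{j-1}=K_j=\emptyset$, which costs only $O(\delta)$. In (ii) and (iii) we treat $B(\cI)$. The proof for $A(\cI)$ is the same with the parties exchanged.

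(i) Condition on $\cA_j$ and $v_{j-1}=2$. The last stuck position before $i$ is then $t_{j-1}$, so $X_i=\phi(V)+\tilde A((t_{j-1},i])$ for some $\phi$. This is a short $j$-interval, and \eqref{eq:key} applies.

(ii) Let $\cI$ be short. Condition on $\cA_{j-1}$ and $(v_{j-2},v_{j-1},v_j)=(1,3,4)$. Bob's only stuck position in $\cI$ is $t_{j-1}$, and the stuck position preceding it is $t_{j-2}$. By \eqref{eq:stuck}, $B(\cI)=\phi(V)+\tilde A((t_{j-2},t_{j-1}])$ for some $\phi$. This is a long $(j-1)$-interval, and \eqref{eq:key} applies.

(iii) Let $\cI=(i,i']$ be long. Write $t'=t_{j-2}$, $t=t_{j-1}$ and
\[
\cB_v=\{v_{j-2}=1,\ v_{j-1}=2,\ v_j=v\}.
\]
On these events $t'<i<t<i'$. Since $A((t',t])+B((t',t])=X_{t'}+X_t$, we have
\begin{align*}
Y&\dfn B(\cI)+A((t',t])\\
&=X_{t'}+B((t',i])+X_t+B((t,i']).
\end{align*}
Let $\tilde Y=\xi_{t'}+\tilde B((t',i])+\xi_t+\tilde B((t,i'])$, which is a function of $V$. On $\cB_4$ we have $Y=\tilde Y$. On $\cA_{j-1}\cap\cB_4$ we therefore have $B(\cI)=\tilde Y+\tilde A((t',t])$. The two terms are independent given $(t',t)$, and $(t',t]$ is a long $(j-1)$-interval. By \eqref{eq:aside},
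\[
|\bias{B(\cI)}|\lesssim\kappa_{j-1}\cdot\E_Q\big[\,|\bias{\tilde Y\mid t',t,\cB_4}|\;\big|\;\cB_4\big].
\]
Choose a bit $\zeta=\zeta(t',t)$ according to the sign of the inner bias, so that the last expectation equals $\bias{\zeta+\tilde Y\mid\cB_4}$. Then
\begin{align*}
\bias{\zeta+\tilde Y\mid\cB_4}&=\bias{\zeta+\tilde Y\mid\cA_j\cap\cB_4}\\
&\approx\bias{\zeta+Y\mid\cA_j\cap\cB_4}\\
&\approx\bias{\zeta+Y\mid\cA_j\cap\cB_1}.
\end{align*}
The equality holds by the independence of $U$ and $V$. The last step is \eqref{eq:R1}: the quantities $\zeta+Y$, $u_{j-1}$, $v_{j-2}$ and $v_{j-1}$ are functions of $G_j$, and only $(u_j,v_j)$ was changed.

On $\cA_j\cap\cB_1$, the position $t_j$ lies in $(t,i']$ and the stuck position preceding it is $t$. By \eqref{eq:stuck}, $\zeta+Y=\phi(V)+\tilde A((t,t_j])$ for some $\phi$. This is a short $j$-interval, so \eqref{eq:key} bounds the last bias by $\kappa_j'+O(\delta)$.
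\end{proof}

The square in Lemma~\ref{lem:gate} keeps the $O(\delta)$ errors from accumulating over many gates. In the next lemma we indicate the time $\tau$ explicitly.

\begin{lemma}\label{lem:corridor}
Suppose that $Q_0,\ldots,Q_r$ are regular and that corridor $j\ge3$ is hidden under all of them. Let $\nu=m/2-2$. If $\kappa_j(\tau)\ge\frac12$, then $\tau\ge\nu$ and $\kappa_{j-1}(\tau-\nu)\ge\frac12$.
\end{lemma}
\begin{proof}
An event $\{K_j=F\}$ with $|F|\le2$ has prior probability at least $p^2(1-p)^m\ge p^2/2$. By \eqref{eq:R3}, conditioning on it changes the law of $(X,\Gamma)$ by $O(\delta)$. It is the intersection of an event of $U$ and an event of $V$, so it also preserves their independence.

For $i$ in the corridor, let $\rho_i$ be the bias of $\xi_i$ given that $i$ is its owner's only stuck position in the corridor. Then
\begin{equation}\label{eq:rho}
\rho_i=\bias{X_i\mid K_j=\{i\}}\approx\bias{X_i},
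\end{equation}
and $\rho_i$ is unchanged by messages of the other party.

We first find a biased bit near the end of the corridor. Suppose that $|\bias{B(\cI)}_\tau|\ge\frac12$ for a long $j$-interval $\cI$. Let $i+1$ be Bob's last position in the corridor. Condition on $K_j=\{i,i+1\}$, $v_{j-1}=0$ and $v_j=4$. Then $B(\cI)=\tilde B(\cI)+\xi_i$ is a sum of independent bits, so $\frac12\lesssim|\rho_i|$. The case of $A(\cI)$ is symmetric. By \eqref{eq:rho}, one of the last three positions $i$ of the corridor has $|\bias{X_i}_\tau|\ge\frac13$.

Next let $i-1$ and $i$ be any two adjacent positions of the corridor. Given $K_j=\{i-1\}$, the bits $X_{i-1}=\xi_{i-1}$ and $Z_i=\xi_i$ are independent. Given $K_j=\{i-1,i\}$, the bits $X_{i-1}$ and $X_i$ are independent. Thus at all times
\[
\bias{X_i}\approx\bias{X_{i-1}}\bias{Z_i},\qquad \bias{Z_i}\approx\bias{X_{i-1}}\bias{X_i}.
\]
It follows that $|\bias{X_i}|(1-\bias{X_{i-1}}^2)=O(\delta)$, and so
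\begin{equation}\label{eq:step}
|\bias{X_i}|\ge\tfrac13\quad\Longrightarrow\quad|\bias{X_{i-1}}|\ge\tfrac9{10}.
\end{equation}

Now suppose that $|\bias{X_i}_\tau|\ge\frac13$, with $i-2$ and $i$ in the corridor. Then $\tau\ge1$, because $X$ is uniform under $Q_0$. By \eqref{eq:step}, both $X_{i-1}$ and $X_{i-2}$ have absolute bias at least $\frac9{10}$ at time $\tau$. One of them belongs to the receiver of message $\tau$. By \eqref{eq:rho}, its absolute bias was at least $\frac23$ at time $\tau-1$. Applying \eqref{eq:step} again if necessary, we get $|\bias{X_{i-2}}_{\tau-1}|\ge\frac23$.

This step can be repeated $\nu$ times within the corridor. At time $\tau-\nu$, some bit of the corridor therefore has absolute bias at least $\frac23$. Parts (i) and (ii) of Lemma~\ref{lem:gate} give $\kappa_{j-1}(\tau-\nu)\ge\frac23-O(\delta)\ge\frac12$.
\end{proof}

\subsection{Regularity of the Posterior}
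The constant $\delta$ is now fixed. The following lemma adapts the argument of Braverman and Weinstein for the greater-than function \cite{bw}. Its bound does not depend on the alphabet size, which lets us treat all gates with the same level at once.

\begin{lemma}\label{lem:level}
Let $\Sigma$ be a finite set, $k\ge2$, and $L$ uniform on $\{0,\ldots,k-1\}$. Let $\sigma,\theta\in\Sigma^k$ share their first $L$ symbols, all symbols being otherwise independent and uniform. Suppose that $\Pr(\Pi=\pi\mid\sigma,\theta,L)=\alpha_\pi(\sigma)\beta_\pi(\theta)$, and let $\omega=I(\sigma;\Pi|\theta)+I(\theta;\Pi|\sigma)$. Then
\[
\E\big\|\Pr(\sigma_{L+1}\in\cdot\mid\Pi,L,\sigma^L)-\mathrm{Unif}(\Sigma)\big\|\le\frac{4}{k^{1/4}}+\frac{4(\omega+2)}{\log k}.
\]
\end{lemma}
\begin{proof}
The left side equals $\E\,\psi(\Pi,L,\sigma^{L+1})$ for some $\psi$ with $|\psi|\le1$ whose uniform average over the symbol $\sigma_{L+1}$ is zero. Let $\lambda=k^{1/4}$. Fix $\pi$ and omit it from the notation. Define, under the prior,
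\[
\bar\alpha(\theta)=\E[\alpha(\sigma)\mid\theta],\qquad\bar\beta(\sigma)=\E[\beta(\theta)\mid\sigma].
\]
For $a,b\in\{2^z:z\in\mathbb Z\}$ let
\begin{align*}
\alpha_{ab}(\sigma)&=\alpha(\sigma)\,\mathbf 1\{a\le\alpha(\sigma)<2a,\ b\le\lambda\bar\beta(\sigma)\},\\
\beta_{ab}(\theta)&=\beta(\theta)\,\mathbf 1\{b\le\beta(\theta)<2b,\ a\le\lambda\bar\alpha(\theta)\}.
\end{align*}
The sum $\sum_{a,b}\alpha_{ab}(\sigma)\beta_{ab}(\theta)$ equals either $\alpha(\sigma)\beta(\theta)$ or zero. It equals the former unless $\alpha(\sigma)>\lambda\bar\alpha(\theta)$ or $\beta(\theta)>\lambda\bar\beta(\sigma)$.

Now $\log(\alpha(\sigma)/\bar\alpha(\theta))$ is the information density of $I(\sigma;\Pi|\theta)$, and similarly for $\beta$. The negative part of an information density has mean at most $1$. By Markov's inequality, the exceptional triples $(\pi,\sigma,\theta)$ have total probability at most $(\omega+2)/\log\lambda$. This is the second term of the bound.

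For the remaining triples, let the superscript $(l)$ denote uniform averaging over all but the first $l$ symbols, and let $\|\cdot\|_2$ refer to the uniform measure. Since $\psi$ has zero average,
\begin{align*}
\E[\alpha_{ab}(\sigma)\beta_{ab}(\theta)\psi\mid L=l]&=\E\big[\beta_{ab}^{(l)}\big(\alpha_{ab}^{(l+1)}-\alpha_{ab}^{(l)}\big)\psi\mid L=l\big]\\
&\le\|\beta_{ab}\|_2\,\big\|\alpha_{ab}^{(l+1)}-\alpha_{ab}^{(l)}\big\|_2 .
\end{align*}
The differences $\alpha_{ab}^{(l+1)}-\alpha_{ab}^{(l)}$ are orthogonal. Also $\|\alpha_{ab}\|_2^2\le2a\,\E\alpha_{ab}$ and $\|\beta_{ab}\|_2^2\le2b\,\E\beta_{ab}$. Averaging over $l$, we obtain
\[
\E[\alpha_{ab}\beta_{ab}\psi]\le\frac{\|\alpha_{ab}\|_2\|\beta_{ab}\|_2}{\sqrt k}\le\frac{b\,\E\alpha_{ab}+a\,\E\beta_{ab}}{\sqrt k}.
\]
Summing a geometric series gives $\sum_{a,b}b\,\alpha_{ab}(\sigma)\le2\lambda\alpha(\sigma)\bar\beta(\sigma)$, and the right side has mean $2\lambda\Pr(\Pi=\pi)$. The same holds for the other term. The sum over $a$, $b$ and $\pi$ is thus at most $4\lambda/\sqrt k$, which is the first term of the bound.
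\end{proof}

\begin{lemma}\label{lem:regular}
Let $c=\delta/135$ and suppose that $W\le c\log k$. For large $r$, the following holds with probability at least $\frac12$ over $(D,\Pi)$. All of $Q_0,\ldots,Q_r$ are regular, and all but at most $m^9$ of the corridors $j\ge2$ are hidden under every one of them.
\end{lemma}
\begin{proof}
We have $I(D;\Pi|X,S)=0$. Hence, for any functions $Y,Y'$ of $(S,D)$, the chain rule gives
\begin{equation}\label{eq:sub}
I(Y;\Pi|X,S^B,Y')\le W_A,\qquad I(Y;\Pi|X,S^A,Y')\le W_B.
\end{equation}
We also use Doob's inequality: for a random variable $\Delta\ge0$ and $x>0$,
\begin{equation}\label{eq:doob}
\Pr\big(\max_\tau\E_{Q_\tau}\Delta>x\big)\le\E\Delta/x .
\end{equation}

\emph{Condition \eqref{eq:R1}.} Fix $\gamma\in\{0,1,2\}$ and let $L=L_\gamma$. Let $\sigma_l$ and $\theta_l$ be the vectors of the $l$th digits of Alice's and Bob's labels in the gates $j\equiv\gamma\pmod3$. Let $G$ consist of $X$, all the $K_j$, and the levels and labels of the other gates. Then $G$ is independent of $(L,\sigma,\theta)$. Given $G$, the input $U$ is a function of $\sigma$ and $V$ is a function of $\theta$. So Lemma~\ref{lem:level} applies conditionally on $G$, and by \eqref{eq:sub} the average of $\omega$ is at most $W$.

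Let $\Delta$ be the distance from uniform of the law of $(\sigma_{L+1},\theta_{L+1})$ given $(D,\Pi,G)$. The two components are conditionally independent. Applying the lemma to each of them,
\[
\E\Delta\le 8k^{-1/4}+8(W+2)/\log k\le9c
\]
for large $k$. By convexity, $d_{Q_\tau}(u_j,v_j|G_j)\le\E_{Q_\tau}\Delta$ for all $j\equiv\gamma$ and all $\tau$. Applying \eqref{eq:doob} to the three values of $\gamma$, the probability that \eqref{eq:R1} ever fails is at most $27c/\delta=\frac15$.

\emph{Condition \eqref{eq:R2}.} Let $K^A$ and $K^B$ be the parties' stuck positions in the corridors, and let $N=(D,X,\Gamma)$. The corridor positions are stuck independently of each other and of $N$. By \eqref{eq:sub},
\begin{equation}\label{eq:corr}
\sum_jI(K_j;\Pi|N)\le I(K^A,K^B;\Pi|N)\le I(K^A;\Pi|N,K^B)+I(K^B;\Pi|N,K^A)\le W .
\end{equation}
For $j\ge2$ let $q_j=\Pr(K_j\ne\emptyset\mid N,\Pi)$. The prior probability of this event is at most $mp=1/m$. The divergence of the posterior of $K_j$ from its prior is therefore at least $q_j\log m-1$. Since divergences are nonnegative, \eqref{eq:corr} gives $\E\max_jq_j\le(W+1)/\log m$. By \eqref{eq:doob}, the probability that \eqref{eq:R2} ever fails is at most $(W+1)/(\delta\log m)=o(1)$.

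\emph{Condition \eqref{eq:R3}.} Let $\Delta_j$ be the distance between the prior of $K_j$ and its law given $(N,\Pi)$. Pinsker's inequality and \eqref{eq:corr} give $\sum_j\E\Delta_j^2\le W$. By convexity, $d_{Q_\tau}(K_j|X,\Gamma)^2\le\E_{Q_\tau}\Delta_j^2$. So by \eqref{eq:doob}, the expected number of corridors for which \eqref{eq:R3} ever fails is at most $W/(\delta^2p^4)=Wm^8/\delta^2$. This number exceeds $m^9$ with probability at most $W/(\delta^2m)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
By \eqref{eq:waste} it suffices to refute $W\le c\log k$. Assume this inequality.

With probability at least $1-8/\Lambda$, the error probability under $Q_r$ is at most $\frac18$. Fix a value of $(D,\Pi)$ for which this and the conclusion of Lemma~\ref{lem:regular} both hold.

Under $Q_r$ the parties' estimates are independent, and they agree with probability at least $\frac78$. Alice's estimate thus takes some value $x^*$ with probability at least $\frac78$, and $Q_r(X=x^*)\ge\frac34$. Every bit determined by $X$ then has absolute bias at least $\frac12$. In particular $\kappa_J(r)\ge\frac12$.

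Let $T_j$ be the first time at which $\kappa_j\ge\frac12$, so that $T_J\le r$. By Lemma~\ref{lem:gate}, $T_{j-1}\le T_j$ for $3\le j\le J$. By Lemma~\ref{lem:corridor}, $T_{j-1}\le T_j-\nu$ for all but at most $m^9$ of these $j$. We have $J\ge6r/m$ and $2\le m^9\le r/m$, and also $\nu>m/4$. Hence
\[
r\ge T_J-T_2\ge(J-2-m^9)\,\nu>\frac{4r}{m}\cdot\frac m4=r,
\]
a contradiction.
\end{proof}

\end{document}
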